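# Pairwise RaSE: Sparse Classification from Two Random Subspaces at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative random subspace ensembles keep the best of $B_2$ random feature subsets in each of many groups, and then resample features according to how often they were kept. The existing guarantee needs a stepwise detectability assumption and a number of subspaces that is exponential in the sparsity. We show that, with an unthresholded update, $B_2=2$ suffices and neither requirement is needed. For every monotone, weakly submodular criterion, the resulting algorithm attains the guarantee of forward selection, up to a constant factor in the subspace size and logarithmic factors in the number of subspaces. In sparse linear discriminant analysis with $p$ correlated features and $p^*$ signals, it comes within a logarithmic factor of the minimax excess risk using $\tilde O(pp^*)$ subspaces. For bounded features with arbitrary dependence, we determine the exact exponent of the search problem: $p^{r+o(1)}$ criterion evaluations on subspaces of bounded size are necessary and sufficient, where $r$ is an invariant of the density ratio that we call its order. Finally, we prove that iteration cannot be dispensed with, even in a logistic model.

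## 1 Introduction

Many ensemble classifiers are built from low-dimensional views of the data. The random subspace method (Ho, 1998) trains each weak learner on a random set of features. Cannings and Samworth (2017) added a selection step, in which only the best of several random projections is used. Tian and Feng (2021) developed this idea for sparse classification under the name *Random Subspace Ensemble* (RaSE). In each of $B_1$ groups, RaSE draws $B_2$ subspaces of size at most $D$ and keeps the one with the smallest value of a criterion, such as their ratio information criterion (RIC).

Suppose that the label depends only on a set $S^*$ of $p^*$ features out of $p$. A uniformly drawn subspace covers $S^*$ with probability at most $(D/p)^{p^*}$. For this reason, *iterative* RaSE uses the selection frequencies of one round as the sampling weights of the next, which works very well in experiments. The central theoretical question is how many subspaces this feedback loop needs, and for which distributions it succeeds.

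The available answers impose strong conditions. Tian and Feng (2021) assume that the signals can be detected $\bar p^*$ at a time in a strict order of merit, and they require
$$B_2\gtrsim(1+D/C_0)^D\,p^{\bar p^*}(\log p)^{p^*},\qquad D\log\log p\ll\log p,$$
where $C_0$ is a constant. For RIC, their assumption fails for every $\bar p^*<p^*$ when the features are independent Gaussians and the signals are equally strong, because different sets of signals then tie. Tian and Feng (2023) analyze one iteration under a related condition and leave further iterations to future work. The adaptive subspace method of Staerk et al. (2021) converges under an ordered importance property. Sutera et al. (2018) study sequential random subspaces with infinite data. The recent exact selection theorems of Liu and Zheng (2026) for adaptive minipatch sampling assume independent features.

The difficulty is that the loop sees only ranks, remembers only marginal frequencies, and does not carry its best subspace forward. Meanwhile, a signal may be useless until others are present, and correlated noise may outperform it. The loop is an estimation-of-distribution algorithm (Mühlenbein and Paaß, 1996), and running times of such algorithms are known mainly for benchmark functions (Dang et al., 2019). The evolutionary algorithms that are known to match greedy selection keep the best subset of each size (Friedrich and Neumann, 2015; Qian et al., 2015), so their analysis does not apply here.

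We answer the question for a variant called *pairwise RaSE*, which takes $B_2=2$ and does not threshold the frequencies. Our contributions are the following.

- First, we prove a global convergence theorem with no ordering assumption (Theorem 1). It suffices that every poor subspace can be improved by *some* signal, which may change from one subspace to another. To our knowledge, this is the first guarantee for a selection-frequency method whose cost is polynomial in the sparsity under general correlated designs.
- Second, for linear discriminant analysis (LDA) we obtain a nearly minimax risk bound, allowing $p^*$ to be almost as large as $n/\log p$ (Theorem 2).
- Third, we find the exact exponent of $p$ in the number of criterion evaluations needed when the features are arbitrarily dependent (Theorems 3 and 4(i)).
- Fourth, we exhibit a logistic model with $k$ signals in which pairwise RaSE needs $\tilde O(p)$ subspaces and every non-adaptive method needs order $p^{k/2+1}$ (Theorem 4(ii)).

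The proof of Theorem 1 draws on several known ideas. Reading selection as multiplicative weighting follows Chastain et al. (2014), and the logarithmic potential is that of Littlestone (1988) and Herbster and Warmuth (1998). Averaging marginal gains over subset sizes appears in Shapley (1953) and Filmus and Ward (2014). We use a discrete form of the rising sun lemma of Riesz (1932). Comparisons have also recently been used to build a continuous greedy algorithm (arXiv:2612.48037). The new observation is that RaSE's random subspace size limits the expected decay of *every* weight to a fraction $O(1/D)$ per round, while a maximal inequality converts gains in the criterion into gains in rank.

Section 2 presents the algorithm and the two notions on which the analysis rests. Section 3 states the theorems, Section 4 considers tuning and cost, and Section 5 discusses limitations. Appendix A contains all proofs.

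## 2 Methodology

We observe $n$ independent copies of $(\boldsymbol x,y)\in\mathbb R^p\times\{0,1\}$, with class probabilities $\pi_0,\pi_1$. A classifier $C$ has risk $R(C)=\mathrm P(C(\boldsymbol x)\ne y)$ and excess risk $R(C)-R(C_{Bayes})$. We write $S^*$ for the minimal set such that $y$ and $\boldsymbol x$ are independent given $\boldsymbol x_{S^*}$, and $p^*=|S^*|$.

### 2.1 Pairwise RaSE

The algorithm samples from $N$ *items*. Usually an item is a feature and $N=p$. To treat interactions, an item may be a block of $r$ features, so that $N=\binom pr$. A set of items stands for the subspace formed by all their features.

A criterion $\mathrm{Cr}$ assigns a real number to each set of at most $D$ items, with smaller values preferred. It is *monotone* if $S\subseteq S'$ implies $\mathrm{Cr}(S')\le\mathrm{Cr}(S)$. Any training loss minimized over nested models is monotone.

> **Algorithm 1: Pairwise RaSE**
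>
> **Input:** training data, a criterion, a base classifier, and integers $D,B_1,T$.
>
> 1. Set $w^{(0)}_l=1/N$ for $l=1,\dots,N$.
> 2. For $t=0,\dots,T-1$:
>    - (a) In each group $j=1,\dots,B_1$, generate two independent candidates. A candidate is $\{J_1,\dots,J_d\}$, where $d$ is uniform on $\{1,\dots,D\}$ and the $J_i$ are independent draws from $\boldsymbol w^{(t)}$.
>    - (b) Keep the candidate with the smaller criterion, breaking ties by a fair coin. Call this winner $S^{(t)}_{j*}$, and let $X_{jl}$ be the fraction of its draws that equal $l$.
>    - (c) Put $\hat w_l=B_1^{-1}\sum_jX_{jl}$ and $w_l^{(t+1)}=(1-1/D)\hat w_l+1/(ND)$.
> 3. Train the base classifier on each winner.
>
> **Output:** the majority vote $C_n^{RaSE}$ of these $B_1T$ classifiers, and the proportion $\eta_l$ of winners that contain each item $l$.

The update differs from that of Tian and Feng (2021) in three ways. Draws are made with replacement, each winner divides one vote among its draws, and frequencies below $C_0/\log p$ are not reset to $C_0/p$. We also pool the iterations and use a majority vote. The threshold has to be removed, since it forces an exponential cost even in the easiest model.

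**Proposition 1.** *Consider the LDA model with identity covariance and $p^*$ equal nonzero mean differences, where $p^*D\le\sqrt p$. Run Algorithm 2 of Tian and Feng (2021) from the hierarchical uniform distribution, with the population RIC, random tie-breaking and $B_2\le\exp(C_0p^*/4-1)$. For large $p$, the subspace distribution is unchanged after $T$ updates with probability at least $1-pT\exp\{-C_0B_1/(6\log p)\}$.*

### 2.2 Improvable Criteria

Our replacement for stepwise detectability is a drift condition in the sense of He and Yao (2001). We abbreviate $S\cup\{l\}$ to $S+l$.

**Definition 1.** Let $M\ge1$. A monotone criterion is ***$M$-improvable above $z^*$*** if there are a probability vector $\boldsymbol q$ on the items and a nondecreasing function $\varphi:\mathbb R\to[0,M]$ such that
$$\sum_lq_l\big[\varphi(\mathrm{Cr}(S))-\varphi(\mathrm{Cr}(S+l))\big]\ge1\quad\text{whenever }|S|<D\text{ and }\mathrm{Cr}(S)>z^*.\tag{1}$$
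We call $S$ *good* if $\mathrm{Cr}(S)\le z^*$, and *bad* otherwise.

Informally, an oracle that sampled from $\boldsymbol q$ would reach a good subspace in about $M$ draws. The algorithm knows none of $\boldsymbol q$, $\varphi$ and $z^*$. The main example is weak submodularity (Das and Kempe, 2011), which holds for losses with restricted strong convexity and smoothness (Elenberg et al., 2018).

**Proposition 2.** *Let $\mathrm{Cr}$ be monotone. Suppose that for a set $O$ of $k$ items, a number $z_0$ and some $\gamma\in(0,1]$,*
$$\sum_{l\in O}[\mathrm{Cr}(S)-\mathrm{Cr}(S+l)]\ge\gamma\,[\mathrm{Cr}(S)-z_0]\quad\text{for all }|S|<D.\tag{2}$$
*If $g_0\ge\mathrm{Cr}(\emptyset)-z_0$ and $0<\epsilon\le g_0$, then $\mathrm{Cr}$ is $M$-improvable above $z_0+\epsilon$ with $M=(k/\gamma)\log(eg_0/\epsilon)$.*

From now on RIC carries no penalty. For LDA and for quadratic discriminant analysis (QDA), it is
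$$\mathrm{RIC}_n(S)=-2\big[\hat\pi_0\mathrm{KL}(\hat f^{(0)}_S\|\hat f^{(1)}_S)+\hat\pi_1\mathrm{KL}(\hat f^{(1)}_S\|\hat f^{(0)}_S)\big],$$
where the Gaussian class densities are fitted by maximum likelihood. It is monotone by the chain rule for KL divergence. For LDA it equals $-\hat{\boldsymbol\mu}_S^T\hat\Sigma_{S,S}^{-1}\hat{\boldsymbol\mu}_S$, where $\hat{\boldsymbol\mu}$ is the difference of the class means and $\hat\Sigma$ is the pooled covariance.

**Proposition 3.** *Condition (2) holds for $\mathrm{RIC}_n$ with $z_0=\mathrm{RIC}_n(S^*)$ in the following cases.*

*(i) (LDA) The items are features, $O=S^*$, and $\gamma=\min_{|A|\le D+p^*}\lambda_{\min}(\hat\Sigma_{A,A})/\max_l\hat\Sigma_{ll}>0$.*

*(ii) (QDA) The items are pairs, $p^*\ge2$, and $O$ consists of the pairs within $S^*$. Both sample class covariances have eigenvalues in $[1/\kappa,\kappa]$ on every set of at most $2D+p^*$ features. Here $\gamma>0$ depends only on $\kappa$.*

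### 2.3 Order of a Density Ratio

Single features suffice for LDA, and pairs suffice for QDA. We next identify the block size that is needed without Gaussian assumptions.

Let $K\subseteq[0,1]$ be compact, and let $h:K^k\to(0,\infty)$ be continuous and nonconstant. Let $\mathcal P_p(h)$ be the class of all laws on $K^p\times\{0,1\}$ such that
$$\psi(\boldsymbol x):=\mathrm P(y=1\mid\boldsymbol x)=\frac{c\,h(\boldsymbol x_I)}{1+c\,h(\boldsymbol x_I)}\tag{3}$$
for some $c>0$ and some tuple $I$ of $k$ distinct features. Thus the ratio of the class densities is proportional to $h(\boldsymbol x_I)$, and the law of $\boldsymbol x$ is unrestricted.

**Definition 2.** The ***order*** of $h$ is the smallest $r$ with the following property: if probability measures $Q_0,Q_1$ on $K^k$ satisfy $dQ_1\propto h\,dQ_0$ and have the same $r$-dimensional marginals, then $Q_0=Q_1$.

The order lies between $1$ and $k$. It is a dual analogue of the order of a perceptron (Minsky and Papert, 1969).

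**Proposition 4.** *If $h$ is a nondecreasing function of a sum of continuous functions, each involving at most $r$ coordinates, then its order is at most $r$.*

**Example 1.** Logistic, additive logistic and monotone single-index models have order one. A quadratic log-density ratio has order at most two. On $\{0,1\}^k$, the function $\exp\{(-1)^{x_1+\dots+x_k}\}$ has order $k$, as the uniform $Q_0$ shows.

## 3 Theoretical Studies

We use $\mathbf P$ and $\mathbf E$ for the randomness of the subspaces given the data. Other probability statements include the randomness of the training sample. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Assumption 1.** We have $4\le D\le N$ and $B_1\ge100\,\theta N(1+\log D)$, where $\theta=\lceil\log(2NT^2/\delta)\rceil$ and $\delta\in(0,1)$.

### 3.1 Global Convergence of Pairwise RaSE

**Theorem 1 (Global convergence).** *Suppose that Assumption 1 holds and that $\mathrm{Cr}$ is $M$-improvable above $z^*$. Let $\hat b_t$ be the fraction of bad winners in iteration $t$. With $\mathbf P$-probability at least $1-\delta$:*

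*(i) the average over the iterations satisfies*
$$\frac1T\sum_{t=0}^{T-1}\hat b_t\le M\Big(\frac{115}D+\frac{48\log N}T\Big);$$

*(ii) for an absolute constant $C$, every iteration with $D\le t<T$ satisfies*
$$\hat b_t\le\frac{CM\log N}{D}.$$

In particular, three quarters of all winners are good once $D\ge652M$ and $T\ge D\log N$. Under (2), this requires subspaces of size $O((k/\gamma)\log(eg_0/\epsilon))$, which is the order of the classical guarantee for forward selection. Part (ii) shows that, with $D$ larger by a factor $\log N$, the last iteration alone may be used, as in the original RaSE.

Penalized criteria and cross-validation errors are not monotone. They are covered if they are uniformly close to a monotone criterion, provided that we perturb the comparisons slightly.

**Corollary 1.** *Let $\mathrm{Cr}$ be as in Proposition 2, and let Assumption 1 hold with $D\ge16$. Let $\mathrm{Cr}_n$ be any criterion with $\max_{|S|\le D}|\mathrm{Cr}_n(S)-\mathrm{Cr}(S)|\le\epsilon/(4D)$. Score each candidate by $\mathrm{Cr}_n(S)+\xi$, where $\xi$ is drawn independently and uniformly from $\{i\epsilon/(2D):1\le i\le D\}$. Then Theorem 1 holds, with other absolute constants and $M=(2k/\gamma)\log(2eg_0/\epsilon)$, for the fraction of winners with $\mathrm{Cr}(S)>z_0+\epsilon$.*

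### 3.2 Misclassification Rate under the LDA Model

**Assumption 2 (LDA model).** The classes follow $N(\boldsymbol\mu^{(0)},\Sigma)$ and $N(\boldsymbol\mu^{(1)},\Sigma)$, where $\Sigma$ is positive definite with unit diagonal. Put $\boldsymbol\mu=\boldsymbol\mu^{(1)}-\boldsymbol\mu^{(0)}$, $\boldsymbol\beta=\Sigma^{-1}\boldsymbol\mu$ and $\Delta^2=\boldsymbol\mu^T\boldsymbol\beta$. For a constant $c_0>0$, we have $\min(\pi_0,\pi_1)\ge c_0$ and $c_0\le\Delta\le1/c_0$.

The unit diagonal is only a normalization, since the procedure is scale invariant. The set $S^*$ is the support of $\boldsymbol\beta$. Let $\kappa=\max_{|A|\le2D}\lambda_{\min}^{-1}(\Sigma_{A,A})$.

**Theorem 2 (LDA misclassification rate).** *Let Assumptions 1 and 2 hold with $N=p$ and $\delta=1/p$. Run Algorithm 1 with $\mathrm{RIC}_n$, the LDA base classifier and $T\ge D\log p$. There are constants $C,c$ depending only on $c_0$ such that, if $D\log p\le cn$, the following hold with probability at least $1-C/p$.*

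*(i) The excess risk satisfies*
$$R(C_n^{RaSE})-R(C_{Bayes})\le C\left[\frac{D\log p}n+\min\left\{\exp\Big(-\frac{cD}{\kappa p^*}\Big),\ \frac{\|\boldsymbol\beta\|_1^2}D\right\}\right].$$

*(ii) If $D\ge C\kappa p^*\log\frac n{D\log p}$ and $\min_{l\in S^*}\beta_l^2\ge C\kappa D\log p/n$, then at least three quarters of the winners contain $S^*$.*

**Remark 1.** Put $u=\kappa p^*\log p/n$. For small $u$, taking $D$ to be a large multiple of $\kappa p^*\log(1/u)$ gives excess risk $O(u\log(1/u))$, with no condition on the smallest signal. When the eigenvalues of $\Sigma$ are bounded above and below, $\Delta$ is of constant order and $\log p\asymp\log(p/p^*)$, the minimax rate is $p^*\log p/n$ (Cai and Zhang, 2019, Theorem 1). So the sample size needed for consistency has the optimal order, and the rate loses only the factor $\log(1/u)$.

**Remark 2.** Taking $D\asymp\|\boldsymbol\beta\|_1\sqrt{n/\log p}$, when this is admissible, gives the rate $\|\boldsymbol\beta\|_1\sqrt{\log p/n}$. This needs neither sparsity nor an eigenvalue condition, and no subspace has to cover $S^*$. It parallels the bounds for greedy regression in Barron et al. (2008).

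### 3.3 The Number of Subspaces under Arbitrary Dependence

Divide each coordinate into $m$ equal intervals, so that every subspace is divided into cells. The *histogram classifier* predicts the majority training label in each cell. As criterion we use the mean squared error on the training data of the cellwise average of $y$, which is monotone.

**Theorem 3 (Upper bound).** *Let $h$ have order $r$, and let $\epsilon\in(0,1)$. There are $m,D,C$ depending only on $h$ and $\epsilon$ with the following property. Suppose $p\ge C$ and $n\ge C\log(p/\delta)$. Run Algorithm 1 on blocks of $r$ features with the histogram classifier, $T=\lceil D\log N\rceil$, and the smallest $B_1$ allowed by Assumption 1. Then for every law in $\mathcal P_p(h)$, with probability at least $1-2\delta$,*
$$R(C_n^{RaSE})-R(C_{Bayes})\le\epsilon,$$
*and three quarters of the weak learners satisfy the same bound. At most $Cp^r\log p\,\log(p/\delta)$ subspaces are evaluated.*

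The proof applies equally with the population criterion. In that setting the exponent $r$ cannot be lowered, and adaptivity is essential. Call a population criterion *blind to noise* if its value depends only on $|S|$ whenever $\boldsymbol x_S$ is independent of $y$. RIC, the local Bayes risk and the histogram criterion have this property, with or without a size penalty.

**Theorem 4 (Lower bounds).** *In both parts the signal positions $I$ are uniformly random, and subspaces contain at most $D$ features.*

*(i) Let $h$ have order $r$. There are $\epsilon_0>0$, depending only on $h$, and laws in $\mathcal P_p(h)$ indexed by $I$, such that the following holds. Suppose a procedure adaptively evaluates a criterion that is blind to noise on $B$ subspaces. The probability that one of them supports a classifier with excess risk below $\epsilon_0$ is at most $B\binom kr(D/p)^r$.*

*(ii) For every even $k$, there is a logistic model with binary features and $S^*=I$ such that the following holds. Suppose a procedure chooses $B$ subspaces in advance, receives the exact law of $(\boldsymbol x_S,y)$ for each, and returns a list of at most $D$ features. The list contains $S^*$ with probability at most*
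$$2^kB(D/p)^{k/2+1}+D/(p-k+1).$$
*In the same model, Algorithm 1 finds a list of bounded size that contains $S^*$, with probability $1-O(1/p)$, from $O(p\log^2p)$ subspaces and $O(\log p)$ observations.*

**Remark 3.** Margaritis (2009) searches over blocks of features to avoid faithfulness assumptions. For independent features, the corresponding exponent is the leap complexity (Abbe et al., 2023; Joshi et al., 2024). The order plays this role uniformly over all feature distributions. The way we use it resembles the weak learning condition of Globus-Harris et al. (2023).

## 4 Computational and Practical Issues

### 4.1 Tuning Parameter Selection

Once the items and the base classifier are chosen, only $D$ remains to be set. We may take $T=\lceil D\log N\rceil$ and read $B_1$ from Assumption 1. Theorem 2(i) holds for every admissible $D$, so $D$ can be chosen on a validation sample from a geometric grid. Our numerical constants are conservative.

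### 4.2 Computational Cost

With these choices, the algorithm evaluates
$$2B_1T=O\big(ND\log D\,\log N\,\log(N/\delta)\big)$$
subspaces, compared with $O(ND)$ for forward selection. Although $B_2=2$, the number of groups is nearly linear in $N$, so this total is the relevant measure of cost. All comparisons within an iteration can run in parallel.

### 4.3 Feature Ranking

Since $\sum_l\eta_l\le D$, the set $\{l:\eta_l\ge3/4\}$ has at most $4D/3$ elements. Under the conditions of Theorem 2(ii) it contains $S^*$, including signals whose marginal distribution is the same in both classes.

## 5 Discussion

### 5.1 Summary

Resampling features from the winners of pairwise comparisons is enough to solve sparse classification problems. It needs no ordering of the signals, attains the guarantee of forward selection up to constants, and is nearly minimax for LDA. Under arbitrary dependence, the exponent of the number of subspaces is the order of the density ratio, whatever the number of signals.

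### 5.2 Future Work

We do not know whether the factor $\log N$ in Theorem 1(ii) or the factor $\log(1/u)$ in Remark 1 can be removed. The constants in Theorem 3 come from compactness and may be very large, so that theorem concerns a fixed number of signals. Theorem 4(i) applies to procedures that see only criterion values, and a procedure that also studies the distribution of the features could do better. Finally, we have not compared the two updates numerically.

## Appendix A. Main Proofs

### A.1 Proof of Proposition 1

Suppose that the current distribution is hierarchical uniform, and let $H=|S\cap S^*|$ for a candidate $S$. Any $i$ given features lie in $S$ with probability at most $(D/p)^i$. With $\lambda=\sqrt p$, it follows that $\mathbf E\lambda^H\le(1+\lambda D/p)^{p^*}\le e$. By Jensen's inequality, the expected maximum of $H$ over $B_2$ candidates is at most $\log(eB_2)/\log\lambda\le C_0p^*/(2\log p)$.

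By symmetry, each signal belongs to the winner with probability at most $C_0/(2\log p)$. For a noise feature this probability is at most $D/(p-p^*)$, which is smaller for large $p$. By Chernoff's bound, some frequency exceeds $C_0/\log p$ with probability at most $p\exp\{-C_0B_1/(6\log p)\}$. Otherwise all weights are reset to the same value. A union bound over the updates finishes the proof. ∎

### A.2 Proof of Proposition 2

Let $\boldsymbol q$ be uniform on $O$. Put $\varphi(z)=(k/\gamma)\log(e\bar g/\epsilon)$, where $\bar g$ is $z-z_0$ clipped to $[\epsilon/e,g_0]$. Suppose $g=\mathrm{Cr}(S)-z_0>\epsilon$, and put $t_l=\mathrm{Cr}(S)-\mathrm{Cr}(S+l)\ge0$. Adding $l$ lowers $\varphi$ by at least $(k/\gamma)\min(t_l/g,1)$. By (2), $\sum_{l\in O}\min(t_l/g,1)\ge\gamma$, which gives (1). ∎

### A.3 Proof of Proposition 3

(i) This is the argument of Das and Kempe (2011). Put $L(\boldsymbol b)=\boldsymbol b^T\hat\Sigma\boldsymbol b-2\hat{\boldsymbol\mu}^T\boldsymbol b$, and let $\hat{\boldsymbol b}_S$ minimize $L$ over vectors supported on $S$. Then $\mathrm{RIC}_n(S)=L(\hat{\boldsymbol b}_S)$, and $\boldsymbol v=\hat{\boldsymbol\mu}-\hat\Sigma\hat{\boldsymbol b}_S$ vanishes on $S$. Optimizing coordinate $l$ alone gives
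$$\mathrm{RIC}_n(S)-\mathrm{RIC}_n(S+l)\ge v_l^2/\hat\Sigma_{ll}.\tag{4}$$
For $A=S\cup S^*$, monotonicity gives
$$\mathrm{RIC}_n(S)-\mathrm{RIC}_n(S^*)\le\mathrm{RIC}_n(S)-\mathrm{RIC}_n(A)=\boldsymbol v_A^T\hat\Sigma_{A,A}^{-1}\boldsymbol v_A\le\frac{\sum_{l\in S^*}v_l^2}{\lambda_{\min}(\hat\Sigma_{A,A})}.$$
Combining the two displays proves (2).

(ii) By the chain rule, adding features $U$ to $S$ raises each divergence by the expected divergence between the two fitted conditional laws of $\boldsymbol x_U$ given $\boldsymbol x_S$. These laws are Gaussian, and their covariances are Schur complements with eigenvalues in $[1/\kappa,\kappa]$. For such laws $N(\boldsymbol m_0,\Gamma_0)$ and $N(\boldsymbol m_1,\Gamma_1)$, the Gaussian formula shows that either divergence is comparable to
$$\|\boldsymbol m_0-\boldsymbol m_1\|_2^2+\|\Gamma_0-\Gamma_1\|_F^2,$$
with constants depending only on $\kappa$. Every entry of this expression for $U=S^*\setminus S$ also occurs in the expression for some pair in $O$. Hence the gains of the pairs sum to at least $\gamma[\mathrm{RIC}_n(S)-\mathrm{RIC}_n(S\cup S^*)]$, and monotonicity gives (2). ∎

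### A.4 Proof of Proposition 4

Let $g$ be the sum. If $Q_0$ and $Q_1$ have the same $r$-dimensional marginals, then $g$ has the same mean under both, so $\mathrm{Cov}_{Q_0}(h,g)=0$. For independent $\boldsymbol x,\boldsymbol x'\sim Q_0$, twice this covariance is the mean of $[h(\boldsymbol x)-h(\boldsymbol x')][g(\boldsymbol x)-g(\boldsymbol x')]$. This product is positive whenever $h(\boldsymbol x)\ne h(\boldsymbol x')$. Thus $h$ is $Q_0$-almost surely constant, and $Q_1=Q_0$. ∎

### A.5 Proof of Theorem 1

The first three lemmas concern one iteration, conditionally on its weights $\boldsymbol w$. Let $S=\{J_1,\dots,J_d\}$ be a candidate, and put $S^-=\{J_1,\dots,J_{d-1}\}$ and $Z=\mathrm{Cr}(S)$. For a fixed set $A$, define
$$W(A)=\mathbf P(Z>\mathrm{Cr}(A))+\mathbf P(Z\ge\mathrm{Cr}(A))\in[0,2].$$
This is twice the probability that $A$ defeats a candidate. The sequence of draws of a winner therefore has density $W(S)$ with respect to that of a candidate. Put
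$$G_l=\mathbf E[W(S^-+l)-W(S^-)],\qquad b=\mathbf P(Z>z^*).$$
By monotonicity, $0\le G_l\le2$. Because $d$ is uniform,
$$\text{the laws of $S$ and $S^-$ are within total variation distance }1/D.\tag{5}$$

**Lemma 1.** *We have $\mathbf EX_{jl}=w_l\rho_l$, where $\rho_l\ge1-2/D+G_l$.*

*Proof.* Given $d$, the draws are exchangeable. Hence
$$\mathbf EX_{jl}=\mathbf E\Big[W(S)\frac1d\sum_{i\le d}\mathbb 1(J_i=l)\Big]=\mathbf E[W(S)\mathbb 1(J_d=l)]=w_l\,\mathbf EW(S^-+l).$$
Since $\mathbf EW(S)=1$, (5) gives $\mathbf EW(S^-)\ge1-2/D$. ∎

**Lemma 2.** *We have $\sum_lq_lG_l\ge(b-1/D)_+^2/(2M)$.*

*Proof.* Let $\mathcal V$ be the finite set of values of the criterion. For $z\in\mathcal V$, define
$$s(z)=\min\left\{\frac{\mathbf P(z'<Z\le z)}{\varphi(z)-\varphi(z')}:z'\in\mathcal V,\ \varphi(z')<\varphi(z)\right\},$$
with $\min\emptyset=\infty$. If $\mathrm{Cr}(A)=z$ and $\mathrm{Cr}(A+l)=z'$, then $W(A+l)-W(A)\ge\mathbf P(z'<Z\le z)$. By (1), every bad $A$ with $|A|<D$ has $s(\mathrm{Cr}(A))<\infty$ and
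$$\sum_lq_l[W(A+l)-W(A)]\ge s(\mathrm{Cr}(A)).\tag{6}$$

We claim that $\mathbf P(s(Z)<\lambda)\le\lambda M$ for every $\lambda>0$. Let $z_1$ be the largest point of $\{s<\lambda\}$, and let $z_1'$ attain the minimum in $s(z_1)$. Let $z_2$ be the largest point of $\{s<\lambda\}$ that is at most $z_1'$, and continue in this way. The intervals $(z_i',z_i]$ are disjoint and cover $\{s<\lambda\}$. Their total probability is at most $\lambda\sum_i[\varphi(z_i)-\varphi(z_i')]\le\lambda M$, which proves the claim.

By the claim and (5), the event that $S^-$ is bad and $s(\mathrm{Cr}(S^-))\ge\lambda$ has probability at least $b-1/D-\lambda M$. The left side of (6) is nonnegative for good $A$. Taking $A=S^-$ and integrating over $\lambda$ therefore gives
$$\sum_lq_lG_l\ge\int_0^\infty(b-1/D-\lambda M)_+\,d\lambda=\frac{(b-1/D)_+^2}{2M}.\qquad∎$$

**Lemma 3.** *The updated weight $w_l^+$ satisfies $\mathbf E(w_l\rho_l/w_l^+)^\theta\le e^{4\theta/D}$.*

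*Proof.* Drop the index $l$. Put $X=X_{1l}$, $\mu=\mathbf EX=w\rho$ and $H=1+\log D$. Lemma 1 gives $\mu\ge w/2$. Since $W\le2$ and $\mathbf E(1/d)\le H/D$, the binomial second moment gives
$$\mathbf EX^2\le2(wH/D+w^2)\le\mu v,\qquad v:=4(H/D+w).$$

For $s>0$, the function $f(x)=(1-e^{-sx})/x=\int_0^se^{-ux}du$ is convex and decreasing. Jensen's inequality under the size-biased law of $X$ gives
$$1-\mathbf Ee^{-sX}=\mathbf E[Xf(X)]\ge\mu f(v).$$
Let $Y$ be Poisson with mean $\Lambda=B_1\mu/v$. By independence of the groups,
$$\mathbf Ee^{-sB_1\hat w}\le\exp\{-\Lambda(1-e^{-sv})\}=\mathbf Ee^{-svY}.\tag{7}$$
The function $x\mapsto(x+\theta v)^{-\theta}$ is a positive mixture of the functions $e^{-sx}$. Moreover, $\mathbf E(Y+\theta)^{-\theta}\le\mathbf E[Y!/(Y+\theta)!]\le\Lambda^{-\theta}$. So (7) implies
$$\mathbf E(\mu/\tilde w)^\theta\le1,\qquad\tilde w:=\hat w+\theta v/B_1.\tag{8}$$

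If $w\le H/D$, then $\theta v/B_1\le1/(ND)$ by Assumption 1, so $w^+\ge(1-1/D)\tilde w$ always.

If $w>H/D$, then $v\le16\mu$ and $\Lambda\ge B_1/16$. Note that $B_1\ge200\theta N\ge200\theta D$. On the event $\hat w\ge\mu/2$ we have $\theta v/B_1\le\hat w/D$, and thus $w^+\ge\frac{D-1}{D+1}\tilde w$. By (7) with $sv=\log2$, the complementary event has probability at most $e^{-\Lambda/8}\le e^{-3\theta N/2}\le N^{-3\theta}$. On that event we use $\mu/w^+\le ND\le N^2$.

In both cases (8) yields
$$\mathbf E(\mu/w^+)^\theta\le\Big(\frac{D+1}{D-1}\Big)^\theta+\frac1D\le e^{4\theta/D}.\qquad∎$$

We now prove the theorem. Write $\rho_l^{(t)}$, $G_l^{(t)}$ and $b_t$ for the quantities above in iteration $t$. Lemma 3 and successive conditioning give, for $s<t$,
$$\mathbf E\left[\frac{w_l^{(s)}}{w_l^{(t)}}\prod_{u=s}^{t-1}\rho_l^{(u)}e^{-4/D}\right]^\theta\le1.$$
By Markov's inequality, the bracket exceeds $e$ with probability at most $e^{-\theta}$. Also $\rho_l\ge(1-2/D)(1+G_l)$, which implies $\log\rho_l\ge G_l/2-3/D$. Hence, outside an event of probability $NT^2e^{-\theta}$, all $l$ and all $0\le s<t\le T$ satisfy
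$$\log\frac{w_l^{(t)}}{w_l^{(s)}}\ge\frac12\sum_{u=s}^{t-1}G_l^{(u)}-\frac{7(t-s)}D-1.\tag{9}$$

The left side is at most $\log(ND)$, and $1+\log(ND)\le3\log N$. Lemma 2 gives $b_u^2\le4M\sum_lq_lG_l^{(u)}+2/D^2$. Averaging (9) with weights $q_l$, we obtain
$$\frac1{t-s}\sum_{u=s}^{t-1}b_u^2\le M\Big(\frac{57}D+\frac{24\log N}{t-s}\Big).\tag{10}$$

A winner is bad exactly when both candidates are bad. Given the past, $B_1\hat b_t$ is therefore binomial with parameters $B_1$ and $b_t^2$, and $\mathbf Ee^{B_1\hat b_t}\le e^{2B_1b_t^2}$. Outside a further event of probability $Te^{-\theta}$,
$$\hat b_t\le2b_t^2+\theta/B_1\le2b_t^2+1/D\quad\text{for all }t<T.\tag{11}$$
The total failure probability is at most $\delta$. Part (i) follows from (10) and (11).

For part (ii), fix $t\ge D$. By (10), some $s\in[t-D,t)$ has $b_s^2\le CM\log N/D$. By (9), $\boldsymbol w^{(t)}\ge a\boldsymbol w^{(s)}$ coordinatewise, where $a=e^{-8}$. We can thus generate each draw from $\boldsymbol w^{(t)}$ by drawing from $\boldsymbol w^{(s)}$ with probability $a$, and from another distribution otherwise.

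Let $F(i)$ be the probability that $i$ draws from $\boldsymbol w^{(s)}$ form a bad set. Every subset of a bad set is bad, and $\sum_{d\ge0}\mathbf P(\mathrm{Bin}(d,a)=i)=1/a$. Therefore
$$b_t\le\frac1D\sum_{d=1}^D\mathbf EF(\mathrm{Bin}(d,a))\le\frac1{aD}\sum_{i=0}^DF(i)\le\frac{b_s+1/D}a.$$
Together with (11), this proves (ii). ∎

### A.6 Proof of Corollary 1

Regard a candidate as a pair $(S,\xi)$. Define $W$, $G_l$ and $b$ from the ideal score $Z=\mathrm{Cr}(S)+\xi$, keeping $\xi$ fixed when an item is added or removed. We have $Z-z_0\le2g_0$. If $Z-z_0>\epsilon$, then $\mathrm{Cr}(S)-z_0\ge(Z-z_0)/2$. The proof of Proposition 2, with $\gamma/2$ and $2g_0$, thus gives (1) for the ideal score. Lemma 2 holds with the same proof.

The actual and ideal comparisons can differ only if the two ideal scores are within $\epsilon/(2D)$. Given everything except the opponent's $\xi$, this has probability at most $3/D$. So the actual density of the winner differs from $W$ by at most $6/D$, and Lemma 1 becomes $\rho_l\ge1-8/D+G_l$.

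Lemma 3 uses only that $\rho_l\ge1/2$ and that this density is at most $2$, so it still holds. Thus (9) holds with $16$ in place of $7$. A winner has $\mathrm{Cr}(S)>z_0+\epsilon$ with probability at most $b^2+3/D$, which adds $6/D$ to (11). The remaining steps are unchanged. ∎

### A.7 Proof of Theorem 2

**Lemma 4.** *If at least three quarters of the members of an ensemble have excess risk at most $\epsilon$, then the majority vote has excess risk at most $4\epsilon$.*

*Proof.* The excess risk of $C$ is $\mathrm E[|2\psi(\boldsymbol x)-1|\,\mathbb 1(C(\boldsymbol x)\ne C_{Bayes}(\boldsymbol x))]$, where $\psi(\boldsymbol x)=\mathrm P(y=1\mid\boldsymbol x)$. Wherever the vote disagrees with $C_{Bayes}$, at least half of the members do. So at least a quarter of all members both disagree there and have excess risk at most $\epsilon$. Integrating against $|2\psi-1|$ gives the claim. ∎

**Step 1: Concentration.** Put $\zeta=D\log p/n$ and $\|\boldsymbol u\|_\Sigma^2=\boldsymbol u^T\Sigma\boldsymbol u$. Hoeffding's inequality gives $|\hat\pi_1-\pi_1|\le\sqrt\zeta$ with probability at least $1-2/p$. Given the labels, the class means are Gaussian and $n\hat\Sigma$ is Wishart with $n-2$ degrees of freedom.

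The singular values of an $n'\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt{n'}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). A standard Gaussian vector in $\mathbb R^d$ has norm at most $\sqrt d+t$ with at least that probability. Take $t^2=6D\log p$ and a union bound over supports. With probability at least $1-C/p$, all $\boldsymbol u,\boldsymbol u'$ supported on a common set of at most $2D$ features satisfy
$$|\boldsymbol u^T(\hat\Sigma-\Sigma)\boldsymbol u'|\le C\sqrt\zeta\,\|\boldsymbol u\|_\Sigma\|\boldsymbol u'\|_\Sigma,\qquad|\boldsymbol u^T(\hat{\boldsymbol\mu}^{(i)}-\boldsymbol\mu^{(i)})|\le C\sqrt\zeta\,\|\boldsymbol u\|_\Sigma\quad(i=0,1).\tag{12}$$
We work on this event and take $c$ small enough that $C\sqrt\zeta\le1/2$.

**Step 2: A small criterion implies a small risk.** Use $L$ and $\hat{\boldsymbol b}_S$ from Section A.3. Let $\boldsymbol b$ have at most $D$ nonzero entries, with $a=\|\boldsymbol b-\boldsymbol\beta\|_\Sigma^2\le1$. For $|S|\le D$ and $\boldsymbol u=\hat{\boldsymbol b}_S-\boldsymbol b$, (12) gives
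$$\begin{aligned}\mathrm{RIC}_n(S)-L(\boldsymbol b)&=\boldsymbol u^T\hat\Sigma\boldsymbol u+2\boldsymbol u^T\big[(\hat\Sigma-\Sigma)\boldsymbol b+\Sigma(\boldsymbol b-\boldsymbol\beta)-(\hat{\boldsymbol\mu}-\boldsymbol\mu)\big]\\&\ge\tfrac14\|\boldsymbol u\|_\Sigma^2-C_1(\zeta+a).\end{aligned}\tag{13}$$
Suppose that $\mathrm{RIC}_n(S)\le L(\boldsymbol b)+\epsilon$, and put $\tau=\zeta+a+\epsilon$. Then
$$\|\hat{\boldsymbol b}_S-\boldsymbol\beta\|_\Sigma^2\le C\tau.\tag{14}$$

We claim that LDA on $S$ has excess risk at most $C\tau$. We may assume that $\tau$ is small. Let $\ell(\boldsymbol x)$ be the true log-odds, and let $\hat\ell(\boldsymbol x)$ be the fitted log-odds on $S$. In either class, $\ell$ is Gaussian with bounded mean and variance $\Delta^2$, and $\mathrm E(\hat\ell-\ell)^2\le C\tau$ by Step 1 and (14).

By Gaussian regression within the class, $\hat\ell-\ell=\alpha\ell+e$, where $|\alpha|\le C\sqrt\tau\le1/2$, the variable $e$ is independent of $\ell$, and $\mathrm Ee^2\le C\tau$. The two classifiers can disagree only if $|\ell|\le2|e|$. Since $|2\psi-1|\le|\ell|$ and the density of $\ell$ is bounded, each class contributes at most $\mathrm E[|\ell|\mathbb 1(|\ell|\le2|e|)]\le C\,\mathrm Ee^2$. This proves the claim.

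**Step 3: The sparse bound.** We may assume $D\ge3\cdot652\,\kappa p^*$, since otherwise the exponential term is bounded below by a constant. By (12) and Proposition 3(i), condition (2) holds with $\gamma=1/(3\kappa)$ and $z_0=\mathrm{RIC}_n(S^*)\le L(\boldsymbol\beta)$. By (12), we may take $g_0$ to be a constant.

Choose $\epsilon=eg_0\exp\{-D/(3\cdot652\,\kappa p^*)\}$, so that Proposition 2 gives $M=D/652$. By Theorem 1(i), three quarters of the winners satisfy $\mathrm{RIC}_n(S)\le L(\boldsymbol\beta)+\epsilon$. Step 2 with $\boldsymbol b=\boldsymbol\beta$ and Lemma 4 give the first bound in (i).

Under the conditions of (ii) we have $\epsilon\le C\zeta$. Then (14) gives $\|\hat{\boldsymbol b}_S-\boldsymbol\beta\|_2^2\le C\kappa\zeta$ for these winners, so none of them omits a signal.

**Step 4: The $\ell_1$ bound.** Put $V=\|\boldsymbol\beta\|_1\ge\Delta$. We may assume that $V^2/D$ is small, and hence that $D\ge652$. We use Maurey's argument (Pisier, 1981). Average $D$ independent vectors, each equal to $V\,\mathrm{sign}(\beta_l)\boldsymbol e_l$ with probability $|\beta_l|/V$. Some realization $\boldsymbol b$ has at most $D$ nonzero entries, $\|\boldsymbol b\|_1=V$ and $a\le V^2/D$. Set
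$$q_l=|b_l|/V,\qquad\epsilon=C_1(\zeta+a)+54\cdot652\,V^2/D,\qquad g(S)=\mathrm{RIC}_n(S)-L(\boldsymbol b)+2\epsilon.$$
By (13), $g(S)\ge\epsilon$ whenever $|S|\le D$.

Suppose that $|S|<D$ and $\mathrm{RIC}_n(S)>L(\boldsymbol b)+\epsilon$. With $\boldsymbol v$ as in Section A.3, convexity of $L$ gives
$$g(S)/3\le\mathrm{RIC}_n(S)-L(\boldsymbol b)\le2\boldsymbol v^T\boldsymbol b\le2V\Big(\sum_lq_lv_l^2\Big)^{1/2}.$$
By (4) and $\hat\Sigma_{ll}\le3/2$, it follows that
$$\sum_lq_l[g(S)-g(S+l)]\ge g(S)^2/(54V^2).$$
Hence (1) holds for $\varphi=54V^2\{1/\epsilon-1/\max(g,\epsilon)\}$, viewed as a function of the criterion. Its values lie in $[0,D/652]$. Theorem 1(i), Step 2 and Lemma 4 give the second bound in (i). ∎

### A.8 Proof of Theorem 3

**Lemma 5.** *For every $a>0$ there are $m$ and $a'\in(0,1]$ with the following property. Let $\psi=ch/(1+ch)$ with $c>0$, and let $\nu$ be a probability measure on $K^k$ with $\mathrm{Var}_\nu(\psi)\ge a$. Then*
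$$\sum_{|A|=r}\mathrm{Var}_\nu\big(\mathrm E_\nu[\psi\mid\text{cell of }\boldsymbol x_A]\big)\ge a'.$$

*Proof.* Otherwise, for each $m$ there are $c_m$ and $\nu_m$ for which the variance of $\psi_m$ is at least $a$ and the sum is at most $1/m$. Since $h$ is bounded above and away from zero, the variance bound keeps $c_m$ in a compact subset of $(0,\infty)$. Along a subsequence, $\psi_m\to\psi$ uniformly and $\nu_m\to\nu$ weakly. Thus $\mathrm{Var}_\nu(\psi)\ge a$.

A continuous function $f$ of $r$ coordinates is uniformly within $o(1)$ of a function that is constant on cells. Hence $|\mathrm{Cov}_{\nu_m}(\psi_m,f)|\le\|f\|_\infty m^{-1/2}+o(1)$, and so $\mathrm{Cov}_\nu(\psi,f)=0$. The measures $Q_1\propto\psi\nu$ and $Q_0\propto(1-\psi)\nu$ therefore have the same $r$-dimensional marginals. They also satisfy $dQ_1\propto h\,dQ_0$. By Definition 2 they are equal, so $\psi$ is $\nu$-almost surely constant. This is a contradiction. ∎

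Apply the lemma with $a=(\epsilon/24)^2$. Put $\tau=aa'/\{4\binom kr\}$ and $D=\lceil652/\tau\rceil$. Then $D\le N$ for large $p$.

Let $\psi_S$ be the conditional mean of $y$ given the cell of $\boldsymbol x_S$. The population criterion is $\mathrm{Cr}(S)=z_0+g(S)$, where
$$z_0=\mathrm E(y-\psi)^2,\qquad g(S)=\mathrm E(\psi-\psi_S)^2.$$
If $g(S)\ge2a$, the cells within which $\psi$ has variance at least $a$ have total probability at least $a$. Applying Lemma 5 to the conditional law of $\boldsymbol x_I$ in each such cell gives
$$\sum_{A\subseteq I,\,|A|=r}[\mathrm{Cr}(S)-\mathrm{Cr}(S\cup A)]\ge aa'.\tag{15}$$

There are at most $(p+1)^{rD}$ relevant subspaces, each with at most $m^{rD}$ cells. By Hoeffding's inequality and a union bound, if $n\ge C\log(p/\delta)$, then with probability at least $1-\delta$ the empirical and true laws of (cell, label) are within $\tau$ in $\ell_1$ for all of them.

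The criterion is the sum over cells of $u_0u_1/(u_0+u_1)$, where $u_0,u_1$ are the masses of the two labels. This function is $1$-Lipschitz in each argument, so $|\mathrm{Cr}_n-\mathrm{Cr}|\le\tau\le a$. If $\mathrm{Cr}_n(S)>z_0+3a$, then by (15) a uniformly chosen block within $I$ lowers $\mathrm{Cr}_n$ by at least $2\tau$ on average. Since $0\le\mathrm{Cr}_n\le1$, a linear $\varphi$ shows that $\mathrm{Cr}_n$ is $(1/\tau)$-improvable above $z_0+3a$.

By Theorem 1(i), three quarters of the winners have $g(S)\le4a$. For each of these, the rule $\mathbb 1(\psi_S>1/2)$ has excess risk at most $2\mathrm E|\psi-\psi_S|\le4\sqrt a$. The histogram classifier minimizes the training error among cellwise rules, so its risk is larger by at most $2\tau$. Its excess risk is thus at most $6\sqrt a=\epsilon/4$, and Lemma 4 applies. The number of subspaces is $2B_1T$, which has the stated order. ∎

### A.9 Proof of Theorem 4

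In both parts, $y$ is a fair coin and $\boldsymbol x_I\mid y\sim Q_y$. The remaining features are independent of each other and of $(\boldsymbol x_I,y)$, with a common law.

(i) By Definition 2, there are $Q_0\ne Q_1$ with $dQ_1\propto h\,dQ_0$ and the same $(r-1)$-dimensional marginals. The resulting law belongs to $\mathcal P_p(h)$. Its Bayes risk is $1/2-\epsilon_0$, where $\epsilon_0$ is half the total variation distance between $Q_0$ and $Q_1$. A subspace with fewer than $r$ elements of $I$ is independent of $y$, so every classifier on it has risk $1/2$.

Fix the internal randomness of the procedure, and answer every query as if its subspace were independent of $y$. This produces $B$ subspaces that do not depend on $I$. Each contains $r$ elements of $I$ with probability at most $\binom kr(D/p)^r$. If none does, the actual run coincides with this one.

(ii) Write $k=2t+2$, $\boldsymbol z=(x_1,\dots,x_{k-1})$ and $|\boldsymbol z|=\sum_iz_i$. Take fair coins as the noise features, and let
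$$h(\boldsymbol z,x_k)=2^{|\boldsymbol z|}\lambda^{x_k},\qquad\lambda=1+8^{-k}.$$
Define functions $u,v$ on $\{0,1\}$ by $(u(0),u(1))=(-3,3)$ and $(v(0),v(1))=(4,-2)$. Then
$$u+v=1,\qquad\sum_zu(z)=0,\qquad\sum_z2^zv(z)=0.$$
Expand $1=\prod_{i<k}[u(z_i)+v(z_i)]=U(\boldsymbol z)+V(\boldsymbol z)$, where $U$ collects the terms with at least $t+1$ factors $u$. Every term of $V$ then has at least $t+1$ factors $v$. Hence both $U$ and $2^{|\boldsymbol z|}V$ sum to zero against every function of at most $t$ coordinates.

Since $|U|\le7^{k-1}$, we can define a probability measure with full support by
$$Q_0(\boldsymbol z,1)=c,\qquad Q_0(\boldsymbol z,0)=c\,[1+(\lambda-1)U(\boldsymbol z)].$$
Let $Q_1\propto hQ_0$. This is a logistic model with $S^*=I$. Moreover,
$$Q_0(\boldsymbol z,1)-Q_0(\boldsymbol z,0)\propto U(\boldsymbol z),\qquad Q_1(\boldsymbol z,1)-Q_1(\boldsymbol z,0)\propto2^{|\boldsymbol z|}V(\boldsymbol z).$$
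So in each class the last signal is a fair coin that is independent of any $t$ other signals.

Compare the actual answers with those obtained when the last signal is replaced by noise. They agree unless some subspace contains the last signal and $t+1$ others, which has probability at most $2^kB(D/p)^{t+2}$. The modified answers depend only on the first $k-1$ positions. A list computed from them contains the last position with probability at most $D/(p-k+1)$. This proves the lower bound.

Finally, $h$ has order one by Proposition 4. Since the signals have full support and the noise is independent, $g(S)$ in Section A.8 is bounded below by a positive constant depending only on $k$ whenever $S\not\supseteq I$. Choose $4a$ below that constant, and take $\delta=1/p$. Then three quarters of the winners contain $I$, and $\{l:\eta_l\ge3/4\}$ is the required list. ∎

## References

E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*, 2023.

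A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore. Approximation and learning by greedy algorithms. *Annals of Statistics*, 36, 2008.

T. T. Cai and L. Zhang. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *JRSS B*, 81, 2019.

T. I. Cannings and R. J. Samworth. Random-projection ensemble classification. *JRSS B*, 79, 2017.

E. Chastain, A. Livnat, C. Papadimitriou, and U. Vazirani. Algorithms, games, and evolution. *PNAS*, 111, 2014.

D.-C. Dang, P. K. Lehre, and P. T. H. Nguyen. Level-based analysis of the univariate marginal distribution algorithm. *Algorithmica*, 81, 2019.

A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

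E. R. Elenberg, R. Khanna, A. G. Dimakis, and S. Negahban. Restricted strong convexity implies weak submodularity. *Annals of Statistics*, 46, 2018.

Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43, 2014.

T. Friedrich and F. Neumann. Maximizing submodular functions under matroid constraints by evolutionary algorithms. *Evolutionary Computation*, 23, 2015.

I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, and J. Sorrell. Multicalibration as boosting for regression. *ICML*, 2023.

J. He and X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 127, 2001.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

T. K. Ho. The random subspace method for constructing decision forests. *IEEE TPAMI*, 20, 1998.

N. Joshi, T. Misiakiewicz, and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. *NeurIPS*, 2024.

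N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2, 1988.

X. Liu and L. Zheng. Model-agnostic feature selection via LOCO-guided adaptive minipatch sampling. arXiv:2609.24126, 2026.

D. Margaritis. Toward provably correct feature selection in arbitrary domains. *NIPS*, 2009.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

H. Mühlenbein and G. Paaß. From recombination of genes to the estimation of distributions I. *PPSN IV*, 1996.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

C. Qian, Y. Yu, and Z.-H. Zhou. Subset selection by Pareto optimization. *NIPS*, 2015.

F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *Journal of the London Mathematical Society*, 7, 1932.

L. S. Shapley. A value for n-person games. *Contributions to the Theory of Games II*, 1953.

C. Staerk, M. Kateri, and I. Ntzoufras. High-dimensional variable selection via low-dimensional adaptive learning. *Electronic Journal of Statistics*, 15, 2021.

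*Submodular maximization with comparison oracle: continuous greedy without values.* Preprint, arXiv:2612.48037.

A. Sutera, C. Châtel, G. Louppe, L. Wehenkel, and P. Geurts. Random subspace with trees for feature selection under memory constraints. *AISTATS*, 2018.

Y. Tian and Y. Feng. RaSE: Random subspace ensemble classification. *JMLR*, 22, 2021.

Y. Tian and Y. Feng. RaSE: A variable screening framework via random subspace ensembles. *JASA*, 118, 2023.
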